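# An optimal trade-off between variables and constraints in exact convex reformulations of second order stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order stochastic dominance constraint with $N$ scenarios can be written with about $N^2$ auxiliary variables, or with no auxiliary variables and exponentially many cuts. We show that, in the worst case, no exact reformulation by linear, second order cone or real analytic convex constraints avoids this choice. If $m\ge N^3$ such constraints are allowed and the benchmark takes $M$ values, $2\le M\le N$, then the number of variables needed in the worst case is $\Theta(N+NM/\log m)$. Partial aggregation of scenarios attains this order. In particular, a formulation with $N^{2-\varepsilon}$ variables can require $\exp(\Omega(N^{\varepsilon}))$ constraints. The result extends to arbitrary convex constraints whose chains of faces have length at most $r$, with $r+\log m$ in place of $\log m$, and it needs no constraint qualification. For the binomial distribution the lower bound holds with the loss of one logarithmic factor. For benchmark values given as $b$-bit integers and variable right-hand sides, we also determine the number of variables for every probability vector, up to factors polynomial in $b+\log N$. It is governed by the number of orders of magnitude among the probabilities.

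**Key words.** stochastic dominance, extended formulation, auxiliary variables, cutting-plane representation, conic programming, lower bound

**AMS subject classifications.** 90C15, 90C25, 90C60, 52B05

## 1. Introduction

A random outcome $Z$ dominates a benchmark $Y$ in the second order, written $Z\succeq_2Y$, if $\mathbb E[(\eta-Z)_+]\le\mathbb E[(\eta-Y)_+]$ for every real $\eta$. Dentcheva and Ruszczyński [3] made this relation a constraint of an optimization model:

$$
\min_{x\in\mathcal X}\ \mathbb E[F(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_2Y(\xi). \tag{1.1}
$$

Here $\mathcal X$ is convex, $F$ is convex in $x$, and $G$ is concave in $x$.

Suppose that $\xi$ has scenarios $\xi^1,\dots,\xi^N$ with probabilities $p_i>0$. Put $Y_i:=Y(\xi^i)$, let $y_1<\dots<y_M$ be the distinct values of $Y$, and let $\gamma_j:=\mathbb E[(y_j-Y)_+]$. By [3, Proposition 3.2], an outcome vector $z$ dominates $Y$ exactly when it belongs to the polyhedron

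$$
\mathcal D:=\Big\{z\in\mathbb R^N:\ \sum_{i=1}^Np_i(y_j-z_i)_+\le\gamma_j,\quad j=1,\dots,M\Big\}. \tag{1.2}
$$

The constraint of (1.1) can thus be replaced by $z\in\mathcal D$ and $z_i\le G(x,\xi^i)$ for all $i$. It remains to describe $\mathcal D$ in a form that a solver accepts.

There are two standard descriptions. The first, due to Dentcheva and Ruszczyński [4], introduces $NM$ shortfall variables:

$$
t_{ij}\ge y_j-z_i,\qquad t_{ij}\ge0,\qquad \sum_ip_it_{ij}\le\gamma_j. \tag{1.3}
$$

Luedtke [11] reduced the number of constraints other than sign constraints to $O(N+M)$, again with $NM$ variables. The second description goes back to Klein Haneveld and van der Vlerk [10] and has no new variables:

$$
\sum_{i\in J}p_i(y_j-z_i)\le\gamma_j,\qquad J\subseteq\{1,\dots,N\},\quad j=1,\dots,M. \tag{1.4}
$$

It underlies the cutting-plane methods of Rudolf and Ruszczyński [16] and of Fábián, Mitra and Roman [6].

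Sun, Xu, Meskarian and Wang [18] pointed out that the extra variables of (1.3) become a serious burden when $F$ and $G$ are nonlinear. They worked with a variant of (1.4) that has $(2^N-1)N$ constraints, and developed exact penalty and cutting-plane methods to handle it. This raises the question of whether the choice between the two burdens is forced. Could a better reformulation, perhaps a nonlinear one, have few variables and a manageable number of constraints?

For equal probabilities it can: Goemans's sorting network construction [7], see also [9], uses $O(N\log N)$ variables and constraints. On the negative side, the permutahedron needs $\Omega(N\log N)$ inequalities [7], and its symmetric formulations have size $\Omega(N^2)$ [12]. A nearly cubic bound on the number of inequalities was recently proved for the spanning tree polytope [21]. A polynomial lower bound on inequalities would not answer our question, however. It would leave room for a formulation of $\mathcal D$ with $N\log N$ variables and $N^5$ constraints, or with a few nonlinear constraints. We know of no published lower bound beyond the trivial $N$ on the number of variables in general formulations of $\mathcal D$.

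We measure a convex constraint by its *depth*, the length of its longest chain of faces. Linear inequalities and convex inequalities that are real analytic on the whole space have depth at most 1. Second order cone constraints have depth at most 2, and linear matrix inequalities of order $r$ have depth at most $r$. Our contributions are as follows.

- For $N\ge4$ and $2\le M\le N$, we give an explicit instance for which every exact formulation of $\mathcal D$ with $d$ variables and $m$ convex constraints of depth at most $r$ satisfies
$$
(d+1)\big(r+\log(4mN)\big)\ge NM/864 .
$$
For $m\ge N^3$ and $r\ge1$, partial aggregation of scenarios gives a matching upper bound. The worst-case number of variables is therefore $\Theta(N+NM/(r+\log m))$ (Theorem 3.3).

- We identify the probability vectors that cause the difficulty. Let $\kappa$ be the number of dyadic intervals that contain some $p_i$. Suppose that the $y_j$ are $b$-bit integers, that the $\gamma_j$ are treated as variables, that $m$ exceeds a fixed power of $2^bN$, and that $1\le r\le\log m$. Then the least number of variables is $N+M+\kappa M/\log m$, up to factors polynomial in $b+\log N$ (Theorem 4.1). The probabilities may be arbitrary real numbers.

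- We apply the lower bound to two classical objects. For the binomial distribution it holds with the loss of a factor $O(\log N)$. For linear formulations of the completion time polytope of single machine scheduling it gives the same sharp worst-case trade-off (section 5).

The lower bounds concern exact descriptions of $\mathcal D$, which is the feasible set of (1.1) when $G(x,\xi^i)=x_i$ and $\mathcal X=\mathbb R^N$. They do not exclude smaller approximate formulations, or formulations that exploit a special $G$. They do not bound the iteration count of any algorithm.

The proof starts from the slack factorizations of Yannakakis [20] and of Gouveia, Parrilo and Thomas [8]. Chains of faces were used to obstruct conic representations by Saunderson [17]. Our count of critical prefixes is in the spirit of the satisfiability coding lemma [13], which yields a trade-off between auxiliary variables and clauses in encodings of parity [5]. A count of this kind shows that a single threshold $y_j$ needs about $N/(r+\log m)$ variables. The main new step is to show that different thresholds cannot share these variables when the probabilities are well separated.

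Section 2 defines convex formulations and gives the upper bound. Section 3 proves the lower bound, section 4 treats arbitrary probability vectors, and section 5 contains the two applications.

Throughout, $(a)_+=\max\{a,0\}$, $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The constants in $O$, $\Omega$ and $\Theta$ are absolute. We write $\operatorname{ri}C$ and $\operatorname{aff}C$ for the relative interior and the affine hull of a convex set $C$, and $\delta^*(\cdot\,|\,C)$ for its support function.

## 2. Convex formulations and partial aggregation

We use three facts about the faces of a nonempty convex set $C$, closed or not [15, section 18]. Every point of $C$ lies in the relative interior of exactly one face. A face that meets the relative interior of a convex subset of $C$ contains that subset. A proper face has smaller dimension than $C$.

The *depth* of $C$ is the largest $r$ for which $C$ has nonempty faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r$.

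**Definition 2.1.** A *$(d,m,r)$-formulation* of a nonempty convex set $P\subseteq\mathbb R^n$ consists of an affine subspace $L\subseteq\mathbb R^d$ and $m\ge1$ convex sets $C_1,\dots,C_m\subseteq\mathbb R^d$ of depth at most $r$, such that $P$ is the projection of
$$
Q:=L\cap C_1\cap\dots\cap C_m
$$
on the first $n$ coordinates. The least possible $d$ is denoted by $\operatorname{var}(P;m,r)$.

Linear equations are thus free, and nothing is assumed about sparsity or about the coefficients. The next lemma shows that the usual constraints have small depth.

**Lemma 2.1.** *Assume that the sets below are nonempty.*

*(i) If $g:\mathbb R^d\to\mathbb R$ is convex and real analytic, then $\{v:g(v)\le0\}$ has depth at most 1.*

*(ii) If $A:\mathbb R^d\to\mathbb R^k$ is affine and $\mathcal K\subseteq\mathbb R^k$ is convex, then the depth of $A^{-1}(\mathcal K)$ is at most that of $\mathcal K$, which is at most $k$.*

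*(iii) A second order cone constraint has depth at most 2. A linear matrix inequality of order $k$ has depth at most $k$.*

*Proof.* Part (i). Let $F$ be a nonempty proper face. It contains no interior point, so $g=0$ on $F$. By analyticity, $g=0$ on $\operatorname{aff}F$. Since $F$ is a face, it follows that $F=\operatorname{aff}F$. An affine set has no nonempty proper face.

Part (ii). Let $F$ be a nonempty face of $A^{-1}(\mathcal K)$ and let $v^0\in\operatorname{ri}F$. The face $\hat F$ of $\mathcal K$ with $Av^0\in\operatorname{ri}\hat F$ is the smallest face containing $A(F)$. If $Av\in\hat F$, then $v^0+\epsilon(v^0-v)\in A^{-1}(\mathcal K)$ for small $\epsilon>0$, and hence $v\in F$. Thus $F=A^{-1}(\hat F)$, so the map $F\mapsto\hat F$ preserves strict inclusions. The bound $k$ follows by comparing dimensions.

Part (iii). The nonempty proper faces of a second order cone are the origin and the extreme rays. The nonempty faces of the positive semidefinite cone of order $k$ correspond to the subspaces of $\mathbb R^k$. Now apply part (ii). □

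Part (i) covers convex polynomials and log-sum-exp functions in any number of variables. Part (ii) covers the three-dimensional exponential and power cones.

We need multipliers for the valid inequalities of a formulation. The Slater condition may fail, so we first pass to suitable faces.

**Lemma 2.2.** *For every $(d,m,r)$-formulation there are convex sets $C_1',\dots,C_m'\supseteq Q$ of depth at most $r$ with the following property. Every affine function that is nonnegative on $Q$ agrees on $Q$ with a sum $f_1+\dots+f_m$, where $f_i$ is affine and nonnegative on $C_i'$.*

*Proof.* Take $v^0\in\operatorname{ri}Q$, and let $C_i'$ be the face of $C_i$ with $v^0\in\operatorname{ri}C_i'$. This face contains $Q$ and has depth at most $r$. Also $Q=L\cap C_1'\cap\dots\cap C_m'$.

Let $c-a^Tv$ be nonnegative on $Q$. The relative interiors of $L,C_1',\dots,C_m'$ have a common point. By [15, Corollary 16.4.1], there is therefore a decomposition $a=a_0+\dots+a_m$ with
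$$
c\ge\delta^*(a\,|\,Q)=\delta^*(a_0\,|\,L)+\sum_{i=1}^m\delta^*(a_i\,|\,C_i').
$$
All terms are finite, so $a_0^Tv=\delta^*(a_0\,|\,L)$ on $L$. Put $f_i(v):=\delta^*(a_i\,|\,C_i')-a_i^Tv$, and add the nonnegative constant $c-\delta^*(a\,|\,Q)$ to $f_1$. □

The upper bound interpolates between (1.3) and (1.4). It uses the partial aggregation familiar from multicut methods for two-stage programs [2, 19].

**Proposition 2.1.** *Let $N\ge4$, $m\ge N^3$ and $r\ge1$. Every polyhedron (1.2) satisfies*
$$
\operatorname{var}(\mathcal D;m,r)\le2N+\frac{11NM}{r+\log m}.
$$
*For $r=1$ the bound is attained with linear constraints.*

*Proof.* Partition the scenarios into $\lceil N/s\rceil$ groups $I_g$ of size at most $s$, and impose
$$
\sum_{i\in I_g}p_i(y_j-z_i)_+\le t_{gj},\qquad\sum_gt_{gj}\le\gamma_j. \tag{2.1}
$$
This system projects onto $\mathcal D$ and has at most $2N+NM/s$ variables.

Put $s_0:=\lfloor\log(m/N^2)\rfloor-1$, so that $s_0\ge\max\{1,(\log m)/9\}$, and take $s:=\max\{s_0,r-1\}$. If $s=s_0$, replace each nonlinear constraint of (2.1) by one linear inequality for every subset of $I_g$. The total is at most $N^22^{s+1}\le m$. Otherwise keep (2.1). It has at most $N^2+N$ constraints, each of depth at most $s+1=r$ by Lemma 2.1. In both cases $r+\log m\le11s$. □

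## 3. A lower bound on the number of variables

We first prove the bound for a matrix of slacks and then find this matrix inside $\mathcal D$.

### 3.1. The shortfall matrix

Let $K\ge1$ and $n\ge2$. Fix levels $\eta_1<\dots<\eta_n$ and positive weights $w_1,\dots,w_K$ such that
$$
\eta_{j+1}-\eta_j\ge1,\qquad\eta_n-\eta_1\le\Delta,\qquad w_k\ge Bw_{k+1},\quad\text{where }B:=(Kn)^4\Delta^2. \tag{3.1}
$$
For $\tau\in[n]$, $\sigma\in\{0,1\}^K$ and $\ell\in[n]^K$, define
$$
S(\tau,\sigma;\ell):=\sum_{k=1}^Kw_k\Big[\sigma_k(\eta_{\ell_k}-\eta_\tau)_++(1-\sigma_k)(\eta_\tau-\eta_{\ell_k})_+\Big]. \tag{3.2}
$$
The pair $(\tau,\sigma)$ represents a cut of the form (1.4), and $\ell$ assigns a level to each of $K$ scenarios. The $k$th term is at most $\Delta w_k$. It vanishes if $\sigma_k=1$ and $\ell_k\le\tau$, and also if $\sigma_k=0$ and $\ell_k\ge\tau$.

We will use the fact that a nearly triangular matrix has large rank.

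**Lemma 3.1.** *Let $X$ be a real $2q\times2q$ matrix with $|X_{ab}|\le C$ for all $a,b$, $X_{aa}\ge1/q$ for all $a$, and $|X_{ab}|\le C/B$ for $a<b$. If $B>4q^4C^2$, then $\operatorname{rank}X>q$.*

*Proof.* Let $X_0$ be the lower triangular part of $X$, including the diagonal. In the spectral norm, $\|X_0\|\le2qC$ and $\|X-X_0\|\le2qC/B$. If $\operatorname{rank}X\le q$, the $q$ smallest singular values of $X_0$ are at most $\|X-X_0\|$. Hence
$$
q^{-2q}\le\det X_0\le(2qC)^q(2qC/B)^q,
$$
which gives $B\le4q^4C^2$. □

**Theorem 3.1.** *Assume (3.1). Let $C_1,\dots,C_m\subseteq\mathbb R^d$ be convex sets of depth at most $r$, and let $v(\ell)\in C_1\cap\dots\cap C_m$ for $\ell\in[n]^K$. Suppose that there are affine functions $f_{\tau\sigma i}$, nonnegative on $C_i$, such that*
$$
S(\tau,\sigma;\ell)=\sum_{i=1}^mf_{\tau\sigma i}(v(\ell))\quad\text{for all }\tau,\sigma,\ell. \tag{3.3}
$$
*Then*
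$$
(d+1)\big(r+\log(8mn)\big)\ge\frac{Kn}{144}. \tag{3.4}
$$

*Proof.* Put
$$
q:=d+1,\qquad t:=\lfloor n/2\rfloor,\qquad s:=3\lceil r+\log(8mt)\rceil.
$$
The affine functions on $\mathbb R^d$ form a space of dimension $q$. By Carathéodory's theorem for cones, we may multiply the $f_{\tau\sigma i}$ by nonnegative numbers so that (3.3) still holds and, for each $(\tau,\sigma)$, at most $q$ of them are nonzero. These functions are now fixed.

*Step 1: critical prefixes.* For $\tau\in[t]$, $i\in[m]$ and a binary word $\pi$ of length at most $K$, let
$$
\Phi_{\tau i}(\pi):=\{v\in C_i:\ f_{\tau\sigma i}(v)=0\text{ for every }\sigma\text{ that begins with }\pi\}.
$$
This is a face of $C_i$. It contains $v(\tau,\dots,\tau)$, because $S(\tau,\sigma;(\tau,\dots,\tau))=0$ for all $\sigma$. It can only grow when $\pi$ is extended.

Call a word $\pi$ of length less than $K$ *critical for $(\tau,i)$* if $\Phi_{\tau i}(\pi0)\ne\Phi_{\tau i}(\pi)$. Since $C_i$ has depth at most $r$, in any word $\sigma$ at most $r$ critical prefixes are followed by the digit 0.

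*Step 2: choice of an assignment.* For $\ell\in[n]^K$ and $\tau\in[t]$, let $T_\tau:=\{k:\ell_k\le\tau\}$, and let $\sigma^\tau$ be the indicator vector of $T_\tau$. We claim that some $\ell$ has both of the following properties:

(a) for all $\tau\in[t]$ and $i\in[m]$, fewer than $s$ prefixes of $\sigma^\tau$ are critical for $(\tau,i)$;

(b) $\sum_{\tau\le t}|T_\tau|\ge Kt/8$.

Draw $\ell$ uniformly at random and fix $(\tau,i)$. The digits of $\sigma^\tau$ are independent, and each is 0 with probability $1-\tau/n\ge1/2$. List the digits that follow the first $s$ critical prefixes. If there are fewer than $s$, complete the list with independent digits of the same distribution. Whether a prefix is critical is known before the next digit is revealed, so the listed digits are independent and have that distribution.

Let $Z$ be the number of zeros in the list. If $\sigma^\tau$ has at least $s$ critical prefixes, then $Z\le r$ by Step 1. By Markov's inequality,
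$$
\mathbb P(Z\le r)\le2^r\,\mathbb E[2^{-Z}]\le2^r(3/4)^s\le2^{r-s/3}\le\frac1{8mt}.
$$
So (a) fails with probability at most $1/8$.

The sum in (b) is at most $Kt$, and its mean is $Kt(t+1)/(2n)\ge Kt/4$. Hence (b) holds with probability at least $1/7$. This proves the claim. Fix such an $\ell$, and abbreviate $g_{\tau i}:=f_{\tau\sigma^\tau i}$.

*Step 3: test points.* For $\tau\in[t]$ and $k\in T_\tau$, put
$$
\ell^{k\tau}:=(\ell_1,\dots,\ell_{k-1},\ \tau+1,\ \tau,\dots,\tau),\qquad v^{k\tau}:=v(\ell^{k\tau}).
$$
Let $\pi$ consist of the first $k-1$ digits of $\sigma^\tau$. Then
$$
S(\tau,\sigma;\ell^{k\tau})=0\quad\text{if }\sigma\text{ begins with }\pi0, \tag{3.5}
$$
$$
S(\tau,\sigma^\tau;\ell^{k\tau})\ge w_k, \tag{3.6}
$$
$$
S(\tau',\sigma^{\tau'};\ell^{k\tau})\le2\Delta w_k\quad\text{for }\tau'\in[t], \tag{3.7}
$$
$$
S(\tau',\sigma^{\tau'};\ell^{k\tau})\le2\Delta w_k/B\quad\text{for }\tau<\tau'\le t. \tag{3.8}
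$$
To see this, note that the first $k-1$ terms of (3.2) vanish in all four cases. In (3.5), the $k$th term vanishes because $\sigma_k=0$, and the later terms vanish because their level is $\tau$. In (3.6), the $k$th term is $w_k(\eta_{\tau+1}-\eta_\tau)$. Inequality (3.7) follows from $\sum_{j\ge k}w_j\le2w_k$. In (3.8), the $k$th term vanishes because $\sigma^{\tau'}_k=1$ and $\tau+1\le\tau'$, and we use $\sum_{j>k}w_j\le2w_k/B$.

By (3.3) and (3.5), $v^{k\tau}\in\Phi_{\tau i}(\pi0)$ for every $i$. If $g_{\tau i}(v^{k\tau})>0$, then $v^{k\tau}\notin\Phi_{\tau i}(\pi)$, so $\pi$ is critical for $(\tau,i)$. Property (a) now gives
$$
\big|\{k\in T_\tau:\ g_{\tau i}(v^{k\tau})>0\}\big|<s\quad\text{for all }\tau\in[t],\ i\in[m]. \tag{3.9}
$$

*Step 4: a nearly triangular matrix.* Process $\tau=t,t-1,\dots,1$ in this order. For each $\tau$, start with the set $T_\tau$ and repeat the following until the set is empty. Pick a remaining index $k$, and pick $i$ with $g_{\tau i}(v^{k\tau})\ge w_k/q$. Such an $i$ exists by (3.6), because (3.3) has at most $q$ nonzero terms. Record the triple $(\tau,k,i)$, and delete every remaining $k'$ with $g_{\tau i}(v^{k'\tau})>0$.

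Let $(\tau_a,k_a,i_a)$, $a=1,\dots,R$, be the recorded triples in order. By (b) and (3.9),
$$
\frac{Kt}{8s}\le R\le Kt. \tag{3.10}
$$
Define
$$
X_{ab}:=g_{\tau_ai_a}(v^{k_b\tau_b})/w_{k_b},\qquad a,b\in[R].
$$
Since the functions are affine, $\operatorname{rank}X\le q$. By construction $X_{aa}\ge1/q$, and $0\le X_{ab}\le2\Delta$ by (3.3) and (3.7). Now let $a<b$. If $\tau_a=\tau_b$, then $X_{ab}=0$, since $k_b$ was not deleted in round $a$. Otherwise $\tau_a>\tau_b$, and $X_{ab}\le2\Delta/B$ by (3.8).

Suppose that $R\ge2q$. Then $q\le Kn/4$ by (3.10), so $4q^4(2\Delta)^2<B$. By Lemma 3.1, the leading $2q\times2q$ submatrix of $X$ has rank greater than $q$, a contradiction. Hence
$$
2q>R\ge\frac{Kt}{8s}\ge\frac{Kn}{24s}.
$$
As $s\le3(r+\log(8mn))$, inequality (3.4) follows. □

The separation of the weights is needed only to compare different thresholds, through (3.7) and (3.8). For equal weights this comparison fails, and one sorting network serves all thresholds at once.

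### 3.2. Dominance constraints with a fixed benchmark

Suppose that $M\ge2$. After a change of units, any two distinct values of $Y$ differ by at least 1. Let $\Delta$ be an upper bound on $y_M-y_1$ in these units.

**Assumption 3.1.** There are $n\ge2$ scenarios $h_1,\dots,h_n$ with benchmark values $\eta_1<\dots<\eta_n$, and $K\ge1$ other scenarios with benchmark values at most $\eta_1$. The probabilities $w_1,\dots,w_K$ of the latter, together with $w_0:=\min_jp_{h_j}$, satisfy
$$
w_{k-1}\ge(Kn)^4\Delta^2\,w_k,\qquad k=1,\dots,K.
$$

We call the first group of scenarios *heavy* and the second *light*.

**Theorem 3.2.** *Under Assumption 3.1, every $(d,m,r)$-formulation of $\mathcal D$ satisfies (3.4).*

*Proof.* Number the scenarios so that the light ones are $1,\dots,K$, with $p_k=w_k$. For $\ell\in[n]^K$, we raise the light outcomes to the levels given by $\ell$ and lower the heavy ones slightly in exchange. Define $\epsilon_1,\dots,\epsilon_n$ by
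$$
p_{h_1}\epsilon_1=\sum_{k=1}^Kw_k(\eta_1-Y_k),\qquad p_{h_j}\epsilon_j=(\eta_j-\eta_{j-1})\sum_{k:\,\ell_k\ge j}w_k\quad(j\ge2).
$$
Then $0\le\epsilon_j\le2\Delta w_1/w_0\le1$. Define $z(\ell)$ by $z_k=\eta_{\ell_k}$ for the light scenarios, $z_{h_j}=\eta_j-\epsilon_j$ for the heavy ones, and $z_i=Y_i$ for all others.

We compare the expected shortfalls of $z(\ell)$ and $Y$ below a benchmark value $y$. Lowering $h_j$ adds $p_{h_j}\epsilon_j$ if $y\ge\eta_j$. It adds nothing otherwise, since then $y\le\eta_j-1$. So the shortfall does not increase when $y<\eta_1$. When $y\ge\eta_1$, let $\tau$ be the largest index with $\eta_\tau\le y$. The heavy scenarios then add
$$
\sum_{j\le\tau}p_{h_j}\epsilon_j=\sum_kw_k\big(\min\{\eta_\tau,\eta_{\ell_k}\}-Y_k\big),
$$
and the light ones subtract $\sum_kw_k(\min\{y,\eta_{\ell_k}\}-Y_k)$. Thus $z(\ell)\in\mathcal D$, and the constraints of (1.2) at $\eta_1,\dots,\eta_n$ hold with equality.

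Given $(\tau,\sigma)$, let $J$ consist of the light scenarios with $\sigma_k=1$ and of all non-light scenarios with $Y_i\le\eta_\tau$. By (1.4), the affine function
$$
\mathbb E[(\eta_\tau-Y)_+]-\sum_{i\in J}p_i(\eta_\tau-z_i) \tag{3.11}
$$
is nonnegative on $\mathcal D$. At $z=z(\ell)$, its first term equals $\sum_ip_i(\eta_\tau-z_i)_+$. A non-light scenario has $z_i\le\eta_\tau$ if it lies in $J$, and $z_i\ge\eta_\tau$ if it does not, so its contributions cancel. The value of (3.11) at $z(\ell)$ is therefore
$$
\sum_kw_k\big[(\eta_\tau-\eta_{\ell_k})_+-\sigma_k(\eta_\tau-\eta_{\ell_k})\big]=S(\tau,\sigma;\ell).
$$
Choose $v(\ell)\in Q$ that projects to $z(\ell)$. Lemma 2.2, applied to the functions (3.11), gives (3.3) for the sets $C_i'$. Theorem 3.1 completes the proof. □

The main result now follows.

**Theorem 3.3.** *Let $N\ge4$ and $2\le M\le N$. Let $\mathcal D^*$ be the polyhedron (1.2) with $p_i$ proportional to $N^{10i}$ and $Y_i=\max\{1,\,i-N+M\}$.*

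*(i) Every $(d,m,r)$-formulation of $\mathcal D^*$ satisfies*
$$
(d+1)\big(r+\log(4mN)\big)\ge\frac{NM}{864}.
$$

*(ii) For $m\ge N^3$ and $r\ge1$, the maximum of $\operatorname{var}(\mathcal D;m,r)$ over all instances with $N$ scenarios and $M$ benchmark values is*
$$
\Theta\Big(N+\frac{NM}{r+\log m}\Big),
$$
*and $\mathcal D^*$ attains this order.*

*Proof.* Part (i). Take the last $n:=\min\{M,\lfloor N/2\rfloor\}$ scenarios as heavy. Take the other $K:=N-n$ as light, in order of decreasing probability. Assumption 3.1 holds with $\Delta=N$, since $(Kn)^4\Delta^2\le N^{10}$. Moreover $K\ge N/2$ and $M/3\le n\le N/2$. Apply Theorem 3.2.

Part (ii). Combine part (i), the trivial bound $d\ge N$, and Proposition 2.1. □

For $M=N$ and constraints of bounded depth, the theorem has two immediate consequences. Polynomially many constraints require $\Omega(N^2/\log N)$ variables, with a constant that depends on the degree of the polynomial and on the depth. A formulation with $N^{2-\varepsilon}$ variables, for fixed $0<\varepsilon\le1$ and large $N$, requires $\exp(\Omega(N^\varepsilon))$ constraints. In the range of part (ii), nonlinear constraints of bounded depth save at most a constant factor over linear ones on $\mathcal D^*$.

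**Remark 3.1.** (i) The proof uses only the points $z(\ell)$ and inequalities valid for $\mathcal D$. The lower bounds thus also hold for the intersection of $\mathcal D$ with the box $[y_1,y_M]^N$.

(ii) The $L_1$ and $L_\infty$ penalty terms of [18], viewed as functions of $z$, vanish exactly on $\mathcal D$. Adding one equation to a formulation of either epigraph gives a formulation of $\mathcal D$. The lower bounds therefore apply to these epigraphs.

## 4. Arbitrary probability vectors

The probabilities in Theorem 3.3 have many different orders of magnitude. We now show that this is what makes formulations large. Let $p\in\mathbb R^N$ be any positive vector, and let $0\le y_1<\dots<y_M<2^b$ be integers, with $M\ge2$. Consider
$$
\mathcal H:=\Big\{(z,\gamma)\in\mathbb R^{N+M}:\ \sum_ip_i(y_j-z_i)_+\le\gamma_j,\quad j\in[M]\Big\}.
$$
Fixing $\gamma$ in a formulation of $\mathcal H$ gives a formulation of $\mathcal D$ for any benchmark with these values. Put
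$$
\kappa:=\big|\{\lfloor\log p_i\rfloor:\ i\in[N]\}\big|,\qquad\Lambda:=b+\log N.
$$

### 4.1. Reduction to equal weights

The first lemma is Goemans's construction [7], in the form we need.

**Lemma 4.1.** *There is a linear system in $u\in\mathbb R^n$, $Z_0,\dots,Z_n$ and further variables, with $O(n\log(2n))$ variables and constraints, whose solutions satisfy*
$$
\sum_{i=1}^n(y-u_i)_+\le\max_{0\le k\le n}(ky-Z_k)\quad\text{for all }y\in\mathbb R.
$$
*Every $u$ extends to a solution for which equality holds for all $y$.*

*Proof.* Take a sorting network with $O(n\log(2n))$ comparators [1], and use $u$ as its input. For a comparator with inputs $a,a'$, lower output $c$ and upper output $c'$, impose $c\le a$, $c\le a'$ and $c+c'=a+a'$. Let $Z_k$ be the sum of the first $k$ outputs. The actual minima and maxima give a solution with equality.

Now take any solution and any $J\subseteq[n]$, and mark the inputs in $J$. Pass the marks through the network, sending a lone mark to the lower output of a comparator. The sum over the marked wires never increases. Since the network sorts, the marks end on the first $|J|$ outputs. Hence $\sum_{i\in J}(y-u_i)\le|J|y-Z_{|J|}$. Maximizing over $J$ gives the inequality. □

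Expanding the $p_i$ in binary reduces a weighted sum of shortfalls to unweighted sums, but a real number may have infinitely many digits. The next lemma absorbs all but the leading digits without error.

**Lemma 4.2.** *Let $0\le\delta\le4^{-b}$. For $\theta\in\mathbb R^b$, put*
$$
z=\sum_{a=0}^{b-1}2^a\theta_a,\qquad u_{a\beta}=z+b\delta2^a(\theta_a-\beta)\quad(0\le a<b,\ \beta\in\{0,1\}).
$$
*For every integer $y\in[0,2^b)$, with binary digits $y^{(a)}$,*
$$
(1+\delta)(y-z)_+\le\frac1b\sum_{a=0}^{b-1}\big(y-u_{a,y^{(a)}}\big)_+. \tag{4.1}
$$
*Every real $z$ has a representation $\theta$ for which equality holds for all these $y$.*

*Proof.* The $b$ numbers
$$
y-u_{a,y^{(a)}}=(y-z)+b\delta2^a(y^{(a)}-\theta_a) \tag{4.2}
$$
have mean $(1+\delta)(y-z)$. This proves (4.1), with equality when they are all nonnegative or all nonpositive.

If $z$ is an integer in $[0,2^b)$, let $\theta$ be its vector of digits. The last term of (4.2) then has absolute value less than 1, and it vanishes when $y=z$. So equality holds.

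If $z$ lies between two consecutive integers of this range, interpolate their digit vectors linearly. Along this segment the left side of (4.1) is affine, because $y$ is an integer, and the right side is convex. Equality at both ends, together with (4.1), gives equality throughout.

If $z<0$, start from the digits of 0 and decrease $\theta_0$. The numbers (4.2) stay nonnegative. If $z>2^b-1$, start from the digits of $2^b-1$ and increase $\theta_0$. They stay nonpositive. □

### 4.2. The number of variables

**Theorem 4.1.** *There are absolute constants $c_0,c_1,c_2>0$ such that, for all $p$ and $y$ as above, all $m$ with $\log m\ge c_0\Lambda$, and $1\le r\le\log m$,*
$$
c_1\Big(N+M+\frac{\kappa M}{\Lambda\log m}\Big)\le\operatorname{var}(\mathcal H;m,r)\le c_2\Lambda^2\Big(N+M+\frac{\kappa M}{\log m}\Big).
$$
*The upper bound is attained with linear constraints.*

*Proof.* Divide the scenarios into $\kappa$ classes according to $\lfloor\log p_i\rfloor$. We take $c_0\ge4$.

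*Lower bound.* Put $\lambda:=\lceil6\Lambda\rceil$. List the classes in decreasing order, and choose one scenario from every $(\lambda+1)$st class, beginning with the first. This gives $K\ge\kappa/(\lambda+1)$ scenarios, which we number $1,\dots,K$. Their probabilities $w_k$ satisfy $w_k/w_{k+1}\ge2^\lambda\ge(NM)^44^b$. Thus (3.1) holds with $n=M$, $\eta_j=y_j$ and $\Delta=2^b$.

For $\ell\in[M]^K$, set $z_k=y_{\ell_k}$ for the chosen scenarios and $z_i=y_M$ for the others. Choose $\gamma$ so that all constraints of $\mathcal H$ are tight. The affine function $\gamma_\tau-\sum_k\sigma_kw_k(y_\tau-z_k)$ is nonnegative on $\mathcal H$, and its value at this point is $S(\tau,\sigma;\ell)$. Lemma 2.2 and Theorem 3.1 give (3.4). Since $r+\log(8mM)\le3\log m$ and $d\ge N+M$, the lower bound follows.

*Upper bound.* For $i$ in the class with $\lfloor\log p_i\rfloor=h$, write
$$
p_i=2^h\Big(1+\delta_i+\sum_{c=1}^{2b}\epsilon_{ic}2^{-c}\Big),\qquad\epsilon_{ic}\in\{0,1\},\quad0\le\delta_i<4^{-b}.
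$$
Apply Lemma 4.2 to $(1+\delta_i)(y_j-z_i)_+$, with $b$ new variables for each $i$. In each class, collect the terms with the same $c$, and those with the same pair $(a,\beta)$. This gives $E=4b\kappa$ index sets $I_e$ with $\sum_e|I_e|\le4bN$, constants $\alpha_{ej}\ge0$, and affine functions $u_{ei}$ of the variables, such that
$$
\sum_ip_i(y_j-z_i)_+\le\sum_{e=1}^E\alpha_{ej}\sum_{i\in I_e}(y_j-u_{ei})_+,\qquad j\in[M]. \tag{4.3}
$$
For a digit $c$, the coefficient is $\alpha_{ej}=2^{h-c}$. For a pair $(a,\beta)$, it is $2^h/b$ if $y_j^{(a)}=\beta$ and zero otherwise. For every $z$, some choice of the new variables gives equality in (4.3) for all $j$.

For each $e$, attach the system of Lemma 4.1 to $(u_{ei})_{i\in I_e}$, with outputs $Z_{ek}$. Empty index sets are discarded. Put $s:=\lfloor\log m/(2\log(N+1))\rfloor$, so that $s\ge(\log m)/(4\Lambda)\ge1$. Split the indices $e$ into at most $\lceil E/s\rceil$ groups $g$ of size at most $s$. For each $j$, impose $\sum_gt_{gj}\le\gamma_j$ and
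$$
\sum_{e\in g}\alpha_{ej}(k_ey_j-Z_{e,k_e})\le t_{gj}\quad\text{for all integers }0\le k_e\le|I_e|,\ e\in g.
$$
By (4.3), Lemma 4.1 and their equality cases, this system projects onto $\mathcal H$.

The number of variables is $O(bN\log(2N)+M+ME/s)$, which is within the stated bound. Since $(N+1)^s\le\sqrt m$ and $NM\le2^\Lambda$, the number of inequalities is $O(\Lambda^22^\Lambda\sqrt m)$. This is at most $m$ when $c_0$ is large enough. □

In particular, suppose that $b=O(\log N)$ and that $\max_ip_i/\min_ip_i$ is bounded by a polynomial in $N$. Then $N(\log N)^{O(1)}$ variables and polynomially many linear constraints suffice, even for irrational probabilities.

## 5. Applications

### 5.1. The binomial distribution

The lower bound does not depend on specially designed probabilities. The tail of a standard distribution already supplies the light scenarios.

**Corollary 5.1.** *Let $\xi$ be binomial with $\nu$ trials and success probability $1/2$, let $Y(\xi)=\xi$, and put $N=\nu+1$. For large $N$, every $(d,m,r)$-formulation of $\mathcal D$ satisfies*
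$$
d\,\big(r+\log(mN)\big)=\Omega\Big(\frac{N^2}{\log N}\Big).
$$

*Proof.* Index the scenarios by $i=0,\dots,\nu$. Put $a:=\lfloor\nu/3\rfloor$ and $\lambda:=\lceil10\log N\rceil$. Take $a,\dots,\nu-a$ as the heavy scenarios. Their number is $n\ge\nu/3$, and their least probability is $p_a$. Take $a-k\lambda$, for $k=1,\dots,K:=\lfloor a/\lambda\rfloor$, as the light scenarios.

For $1\le i\le a$ we have $p_i/p_{i-1}=(\nu-i+1)/i\ge2$. Hence $w_{k-1}/w_k\ge N^{10}$, and Assumption 3.1 holds with $\Delta=N$. Since $Kn=\Omega(N^2/\log N)$, Theorem 3.2 gives the result. □

### 5.2. Single machine scheduling

For $N$ jobs with processing times $p_j>0$, let $P(p)$ be the convex hull of the completion time vectors $c$ of all orders of the jobs. Wolsey showed that
$$
P(p)=p+\sum_{i<j}\operatorname{conv}\{p_ie_j,\ p_je_i\}, \tag{5.1}
$$
where the $e_j$ are the unit vectors; see [9, section 1]. This gives a formulation with quadratically many variables. Queyranne's description [14] has no auxiliary variables and uses the inequalities
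$$
\sum_{j\in J}p_jc_j\ge\frac12\Big(\sum_{j\in J}p_j\Big)^2+\frac12\sum_{j\in J}p_j^2,\qquad J\subseteq[N]. \tag{5.2}
$$

**Corollary 5.2.** *Let $N\ge4$. For every $p$ and every $m\ge N^3$, the polytope $P(p)$ has a formulation with at most $m$ linear inequalities and $O(N+N^2/\log m)$ variables. There is a $p$ for which $\Omega(N+N^2/\log m)$ variables are necessary in such a formulation, for all $m\ge N^3$.*

*Proof. Upper bound.* Put $s:=\min\{N,\lfloor\frac12\log(m/N^2)\rfloor\}$, and split the jobs into $\lceil N/s\rceil$ groups of size at most $s$. For each pair of groups, equal or not, consider the sum of the corresponding segments in (5.1). It involves at most $2s$ coordinates.

Multiplying coordinate $j$ by $p_j$ turns each segment into $p_ip_j\operatorname{conv}\{e_i,e_j\}$. The sum is then the base polytope of a submodular function, so it is described by one equation and at most $4^s$ inequalities. Introduce a separate vector of variables for each sum. This gives $O(N+N^2/s)$ variables and at most $N^24^s\le m$ inequalities.

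*Lower bound.* Take $n=\lfloor N/2\rfloor$ jobs of length 1 and $K=N-n$ short jobs of lengths $\epsilon w_k$, where $w_k=N^{-10k}$. Then (3.1) holds with $\eta_j=j$ and $\Delta=N$. For $\ell\in[n]^K$, run the unit jobs in their natural order. Insert short job $k$ after unit job $\ell_k$ and before the next unit job, breaking ties by index.

For any order, the slack of (5.2) is the sum of $p_ip_j$ over the pairs in which $i\notin J$ precedes $j\in J$. Let $J$ consist of the first $\tau$ unit jobs and the short jobs with $\sigma_k=1$. As $\epsilon\to0$, the slack divided by $\epsilon$ tends to $S(\tau,\sigma;\ell)$.

Suppose that formulations with $d$ variables and $m$ linear inequalities exist for a sequence $\epsilon\to0$. Let $\beta_i(\ell)$, $i\in[m]$, be the slacks of their inequalities at a lifting of the schedule $\ell$, and let $\beta_0=1$. The matrix $(\beta_i(\ell))$ has rank at most $d+1$. By Farkas' lemma, the scaled slack of (5.2) equals $\sum_{i=0}^m\alpha_i(\tau,\sigma)\beta_i(\ell)$ with $\alpha_i\ge0$.

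Rescale so that each nonzero $\beta_i$ has maximum 1, and set $\alpha_i=0$ if $\beta_i=0$. All factors are then bounded. Along a subsequence they converge to a nonnegative factorization of $S$ in which $(\beta_i(\ell))$ still has rank at most $d+1$.

Let $V$ be the span of the limiting points $v(\ell)=(\beta_i(\ell))_{i=0}^m$. Theorem 3.1, applied in $V$ to the sets $\{v\in V:v_i\ge0\}$, gives
$$
(d+2)\big(1+\log(8(m+1)n)\big)\ge Kn/144.
$$
Only finitely many pairs $(d,m)$ violate this inequality, so one sufficiently small $\epsilon$ excludes all of them. Together with $d\ge N$, this proves the lower bound. □
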